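\documentclass[english,prl,onecolumn]{revtex4}
\usepackage{amsmath,amssymb}
\renewcommand{\Re}{\mathrm{Re}\,}
\renewcommand{\Im}{\mathrm{Im}\,}

\begin{document}

\title{Limits of resonant amplification in discrete state models for excitable systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine how high a resonance of the spectral power amplification can be in a Markovian network of $N$ states, such as one that generates the waiting times of an excitable system. A weak harmonic signal acts, with couplings between 0 and 1, on the rates out of at most $m$ states, and the output lies between 0 and 1. We prove that the supremum of the susceptibility over all networks and frequencies is $m'\sqrt{N-m'}/(2\pi^2)+O(m)$, where $m'=\min(m,2N/3)$. It exceeds the static limit $m/4$ by a factor of order $\sqrt N$ and reaches the order $N^{3/2}$. If instead the entropy production per period is limited to $\Delta S$, the supremum is asymptotic to $m\sqrt{\Delta S/2}/(2\pi^2)$ as $\Delta S\to\infty$.
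\end{abstract}

\maketitle

A noisy nonlinear system can turn a weak periodic signal into a sizable periodic output. In the theory of stochastic resonance this ability is measured by the spectral power amplification (SPA) \cite{gammaitoni}. For a bistable system with two states the SPA falls off with the driving frequency \cite{mcnamara}. An excitable system behaves differently, since its excitation loop provides a clock with which the signal can resonate.

Prager and Schimansky-Geier \cite{prager} calculated the SPA of a three state model with one modulated excitation rate and arbitrary waiting time distributions (WTDs) for firing and recovery. They found ``bona fide'' resonances, i.e.\ maxima with respect to the frequency. For fixed waiting times their formula admits peaks of any height. For static signals, on the other hand, the response of a Markovian network is strictly limited \cite{owen1}. Owen and Horowitz \cite{owen2} showed that the logarithmic sensitivity is at most the number $m$ of states whose exit rates are scaled by the signal. Their bound is refined in \cite{fancher}. At finite frequency, inequalities for the response were obtained in \cite{dechant,zheng,gu,kwon}. They involve the power spectrum of the output or kinetic quantities like the dynamical activity. The number of states is known to limit the quality factor of free oscillations \cite{dmitriev,barato}, their number \cite{baumann} and the relative height of peaks in the undriven spectrum \cite{jia}. A conjectured bound on the quality factor by the entropy production \cite{oberreiter} is false in general \cite{shiraishi}. To our knowledge, the largest resonant response allowed by a given size or a given dissipation has not been determined.

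In this paper we find both limits, including their leading constants, for arbitrary finite networks. We first derive an upper bound in terms of $N$ and $m$ and then attain it asymptotically. For $m=1$ an asymptotically optimal network is the model of \cite{prager} with Erlang WTDs. For larger $m$ its rest state has to be split into a ladder of $\min(m,2N/3)$ states. Finally we replace the limit on the number of states by a limit on the entropy production. As in \cite{dmitriev,ohga} we represent the states by points in the complex plane. Our main tool is a sawtooth function, an angular version of a local time, which counts the jumps across each ray in this plane.

We consider $N\ge2$ states and jumps $j\to l$ with the Kramers rates
\begin{equation}\label{rates}
k_{jl}\exp\big(b_{jl}s(t)\big),\qquad s(t)=-\alpha\cos\Omega t,\qquad 0\le b_{jl}\le1 .
\end{equation}
Here $\alpha=A_0/D$ is the signal amplitude divided by the noise strength. The couplings $b_{jl}$ vanish unless $j$ belongs to a set $S$ of at most $m$ states, $1\le m\le N$. The undriven network is irreducible and otherwise arbitrary. Its generator is $(Qh)_j=\sum_lk_{jl}(h_l-h_j)$ and its stationary probabilities are $p_j$. The fluxes $J_{jl}=p_jk_{jl}$ obey $\sum_lJ_{jl}=\sum_lJ_{lj}$.

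Let the output be $x_j$ in state $j$. Linearization of the master equation gives
\[
\langle x(t)\rangle_{\rm asy}=\langle x\rangle_0-\alpha\,\Re\big(\chi e^{i\Omega t}\big)+O(\alpha^2),
\]
so that the SPA for weak signals is $\eta=|\chi|^2/D^2$. The susceptibility is
\begin{equation}\label{chi}
\chi=\sum_{j\in S}\chi_j,\qquad \chi_j=\sum_lJ_{jl}b_{jl}(h_l-h_j),\qquad h=(i\Omega-Q)^{-1}x .
\end{equation}
The static bound of \cite{owen2} reads $|\chi|\le m\langle x\rangle_0$ for $x\ge0$ and $|\chi|\le m/4$ for $0\le x\le1$. For $\Omega\neq0$ we choose the unit of time such that $\Omega=1$. Then
\begin{equation}\label{balance}
\sum_lJ_{jl}(h_l-h_j)=p_j(ih_j-x_j).
\end{equation}

In order to bound $\chi$ we admit complex outputs with $\|x\|:=\sum_jp_j|x_j|\le1$. The map from $x$ to $h$ is a linear bijection. By continuity we may therefore assume that no $h_j$ vanishes and that no two of them lie on a common line through the origin. We write
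\[
h_j=\rho_je^{i\theta_j},\qquad \xi_j=p_jx_je^{-i\theta_j},\qquad e^{-i\theta_j}(h_l-h_j)=r_{jl}+iq_{jl},
\]
which splits each jump into a radial and a tangential part. Note that $\sum_j|\xi_j|\le1$. Eq.~(\ref{balance}) becomes
\begin{equation}\label{parts}
\sum_lJ_{jl}r_{jl}=-\Re\xi_j,\qquad \sum_lJ_{jl}q_{jl}=p_j\rho_j-\Im\xi_j .
\end{equation}

The radial parts cannot resonate. To see this fix $j$, let $T$ be the first passage time to $j$, and let $\langle\cdot\rangle_l$ denote the average over undriven paths starting in $l\ne j$. For any function $u$ of the state,
\begin{equation}\label{kac}
\sum_lJ_{jl}\Big\langle\int_0^Tu\,dt\Big\rangle_l=\sum_{l\ne j}p_lu_l ,\qquad\text{in particular}\qquad \sum_lJ_{jl}\langle T\rangle_l\le1 .
\end{equation}
Indeed, the averages $v_l$ on the left, together with $v_j=0$, solve $Qv=-u$ away from $j$, and $pQv=0$. Dynkin's formula, applied to $e^{-it}h$, yields
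\begin{equation}\label{passage}
h_l=U_l+\langle e^{-iT}\rangle_l\,h_j,\qquad U_l=\Big\langle\int_0^Te^{-it}x\,dt\Big\rangle_l,\qquad \sum_lJ_{jl}|U_l|\le1-|\xi_j| ,
\end{equation}
where the inequality is a case of eq.~(\ref{kac}). Hence $r_{jl}\le|U_l|$. With the notation $u^\pm=\max(\pm u,0)$ we get $\sum_lJ_{jl}r_{jl}^+\le1-|\xi_j|$, and then $\sum_lJ_{jl}r_{jl}^-\le1$ from eq.~(\ref{parts}). Since $0\le b_{jl}\le1$, this shows $|\Re(e^{-i\theta_j}\chi_j)|\le1$. For the tangential parts we define
\[
\tau_j^\pm=\sum_lJ_{jl}q_{jl}^\pm,\qquad \ell_j=\big(\max(\tau_j^+,\tau_j^-)-1\big)^+ .
\]
Then $|\Im(e^{-i\theta_j}\chi_j)|\le1+\ell_j$ and therefore
\begin{equation}\label{chiell}
|\chi_j|\le\ell_j+\sqrt2 .
\end{equation}

The $\ell_j$ have to be estimated jointly. For an angle $\phi$ different from all $\theta_j$ let $\epsilon_{jl}(\phi)=1$ if the straight segment from $h_j$ to $h_l$ crosses the ray $\arg h=\phi$ counterclockwise. Let $\epsilon_{jl}(\phi)=-1$ if it crosses clockwise, and $\epsilon_{jl}(\phi)=0$ otherwise. We introduce real $2\pi$-periodic functions $F$ and $L$ by
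\begin{equation}
F(\phi)+iL(\phi)=e^{-i\phi}\sum_{j,l}\epsilon_{jl}(\phi)J_{jl}h_l .
\end{equation}
Every term of $L$ is nonnegative. Keeping only the jumps out of $j$ we find
\begin{equation}\label{height}
L\ge0,\qquad L(\theta_j\pm0)\ge\tau_j^\pm .
\end{equation}
When $\phi$ increases through $\theta_j$, each $\epsilon_{jl}$ rises by one and each $\epsilon_{lj}$ drops by one. The sum then changes by $\sum_lJ_{jl}h_l-\sum_lJ_{lj}h_j$, which is the left hand side of eq.~(\ref{balance}). Thus
\begin{equation}\label{saw}
F'=L,\quad L'=-F\quad\text{between the }\theta_j,\qquad\quad F+iL\ \text{ jumps by }\ ip_j\rho_j-\xi_j\ \text{ at }\theta_j .
\end{equation}
The periodicity of $F$ limits the area under $L$,
\begin{equation}\label{area}
\int_0^{2\pi}L\,d\phi=\sum_j\Re\xi_j\le1 .
\end{equation}
Put $f=\max(1,\sup F)$. The function $F$ decreases only by jumps, and by at most 1 per turn. Hence $F\ge f-1$ everywhere if $f>1$. So $L$ is a sawtooth with a nearly constant slope $-f$, which can be refilled only at the $N$ angles $\theta_j$.

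The downward jumps of $L$ also add up to at most 1. Consequently
\begin{equation}\label{tooth}
L(\phi+u)\ge L(\phi\pm0)-1-fu\qquad\text{for }0<u<2\pi .
\end{equation}
Because $f\ge1$, the triangle on the right must reach zero within one turn, or its area would violate eq.~(\ref{area}). Comparing the areas we obtain
\begin{equation}\label{supL}
\sup L\le1+\sqrt{2f},\qquad \ell_j\le\sqrt{2f}\le\sqrt2\,f .
\end{equation}

Now let $y_j$ be the larger of $\ell_j/f$ and the gap between $\theta_j$ and the next angle. The $N$ arcs $[\theta_j,\theta_j+y_j]$ cover the circle, and on them
\[
L(\theta_j+u)\ge(f-1)(y_j-u).
\]
If $y_j=\ell_j/f$ this follows from eqs.~(\ref{height}) and (\ref{tooth}). If $y_j$ is the gap and $f>1$, it follows by integrating $L'\le-(f-1)$ backwards from the end of the gap. For $f=1$ it is trivial. Let $\Lambda(\phi)$ be the largest distance from $\phi$ to the end of an arc containing $\phi$, and let $A=\int\Lambda\,d\phi$. Eqs.~(\ref{area}), (\ref{chiell}) and (\ref{supL}) give
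\begin{equation}\label{reduced}
(f-1)A\le1,\qquad |\chi_j|\le(f-1)y_j+2\sqrt2 .
\end{equation}

What remains is a problem about arcs. The pairs $(\phi,u)$ for which the interval $[\phi,\phi+u]$ lies in one arc form a set of area $A$. If these intervals are labeled by their end points, the same area appears as the integral of the largest distance back to the beginning of an arc. Adding both expressions shows $2A\ge\int\lambda\,d\phi$, where $\lambda(\phi)$ is the length of the longest arc containing $\phi$. We assign each $\phi$ to such a longest arc, giving priority to one fixed arc of length $Y=\max_jy_j$. If arc $j$ receives a set of measure $z_j$, then
\[
2A\ge\sum_jz_jy_j,\qquad 0\le z_j\le y_j,\qquad\sum_jz_j=2\pi ,
\]
and the arc with priority has $z_j=Y$.

Let $\mu$ be the smallest positive number with $\#\{j:y_j\le\mu\}\ge4\pi/\mu$, and put $\nu=4\pi/\mu$. At most $\nu$ arcs are shorter than $\mu$, and at most $N-\nu$ are longer. Each shorter arc has $z_j(y_j-\mu)\ge y_j(y_j-\mu)\ge-\mu^2/4$. Therefore
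\[
2A\ \ge\ 2\pi\mu+\sum_jz_j(y_j-\mu)\ \ge\ \pi\mu+\big[(Y-\mu)^+\big]^2 .
\]
This implies $\mu\le2A/\pi$. Since $\pi\mu=4\pi^2/\nu$, the inequality of arithmetic and geometric means also gives $(Y-\mu)^+\le A\sqrt\nu/(2\pi)$. Summing over $S$ we arrive at
\[
\sum_{j\in S}y_j\le m\mu+\min(m,N-\nu)\,(Y-\mu)^+\le A\Big(\frac{2m}{\pi}+\frac{M}{2\pi}\Big)
\]
with
\begin{equation}\label{M}
M=\max_{0\le u\le m}u\sqrt{N-u}=m'\sqrt{N-m'},\qquad m'=\min(m,2N/3).
\end{equation}
We insert this into eq.~(\ref{reduced}) and use $2/\pi+2\sqrt2<4$. \emph{For every irreducible network with rates (\ref{rates}), every frequency $\Omega\ne0$ and every complex output,}
\begin{equation}\label{K}
|\chi|\le\sum_{j\in S}|\chi_j|\le K\,\|x\|,\qquad K=\frac{M}{2\pi}+4m .
\end{equation}
For $x\ge0$ one has $\|x\|=\langle x\rangle_0$, so $K$ bounds the logarithmic sensitivity.

For outputs $0\le x\le1$ a further factor $1/\pi$ is gained, because only the first harmonic of the output takes part in the resonance. Consider the complex output
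\[
\tilde x=\frac1{2\pi}\int_0^{2\pi}e^{-it}e^{tQ}x\,dt .
\]
The components of $e^{tQ}x$ lie in $[0,1]$ and $\int_0^{2\pi}(\cos t)^+dt=2$, so $|\tilde x_j|\le1/\pi$. Let $\tilde h$ and $\tilde\chi$ belong to $\tilde x$ according to eq.~(\ref{chi}). With $\kappa(t)=(1-t/2\pi)e^{-it}$ and $H(t)=\int_0^te^{uQ}x\,du$ one finds
\[
h-\tilde h=\int_0^{2\pi}\kappa(t)\,e^{tQ}x\,dt=-\int_0^{2\pi}\kappa'(t)H(t)\,dt .
\]
Stopping a path from $l$ at the time $T'=\min(T,t)$ gives
\[
H_l(t)-H_j(t)=\Big\langle\int_0^{T'}x\,du-\big[H_j(t)-H_j(t-T')\big]\Big\rangle_l .
\]
Both terms in the average lie in $[0,T]$. By eq.~(\ref{kac}), $\sum_lJ_{jl}|H_l(t)-H_j(t)|\le1$ for all $t$. As $\int_0^{2\pi}|\kappa'|\,dt\le1+\pi$, it follows that
\begin{equation}\label{smooth}
|\chi-\tilde\chi|\le(1+\pi)\,m .
\end{equation}
Applying eq.~(\ref{K}) to $\tilde x$ we conclude that \emph{for all outputs with $0\le x\le1$}
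\begin{equation}\label{main}
|\chi|\le\frac{M}{2\pi^2}+6m .
\end{equation}

We now show that an excitable system attains eqs.~(\ref{K}) and (\ref{main}) up to terms of order $m$. For $N\le50$ there is nothing to prove, so let $N>50$, $k=\lfloor m'\rfloor$ and $n=N-k\ge17$. The rest state is replaced by a ladder of states $1,\dots,k$, of the kind known from kinetic proofreading \cite{murugan,owen2}. Each step $a\to a+1$ has the rate $\gamma e^{s(t)}$, and so does the step from $k$ into the excitation loop. Each state $a=2,\dots,k$ is reset to 1 with a constant rate $R$. The loop is a chain of $n$ states with equal constant rates which leads back to state 1. Its first part is the firing state with output 1 and its second part is the refractory state. The output is 0 outside the firing state. Both parts have Erlang WTDs, the least variable ones for their number of states \cite{aldous}. We denote their Fourier transforms at $\Omega=1$ by $\hat w_2$ and $\hat w_3$.

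Let $R\to\infty$ with $\gamma^k=r_0R^{k-1}$. Then $\gamma/R\to0$ and $p_a/p_1\to0$ for $a=2,\dots,k$. The flux $J$ through the loop satisfies $J/p_1\to r_0$ and $J\to1/\bar w$, where $\bar w$ is $1/r_0$ plus the mean duration of the loop. For $s\propto e^{it}$ we write the occupation probabilities as $p_a(1+v_as)$. To first order the master equation and the normalization read
\[
(i+R+\gamma)v_a=(R+\gamma)(v_{a-1}+1)-\gamma\quad(2\le a\le k),\qquad
\sum_{a=1}^kp_av_a-iJ(v_k+1)(1-\hat w_2\hat w_3)=0 .
\]
In the limit they become $v_a=v_{a-1}+1$ and $v_1=ir_0(v_1+k)(1-\hat w_2\hat w_3)$. This system is nonsingular, and its solution gives
\begin{equation}\label{ladder}
|\chi|\to\frac{k\,|g|\,|1-\hat w_2|}{\bar w},\qquad
g=\frac{1-\hat w_1}{1-\hat w_1\hat w_2\hat w_3},\qquad \hat w_1=\frac{r_0}{r_0+i}.
\end{equation}
This is $k$ times the susceptibility found in \cite{prager}.

We choose $r_0=\cot\vartheta$ and the rate $\cot\beta$ in the loop, where $\vartheta=2\pi/\sqrt n$ and $\vartheta+n\beta=2\pi$. Then $\hat w_1=e^{-i\vartheta}\cos\vartheta$ and $\hat w_2\hat w_3=e^{-in\beta}\cos^n\beta$. Since $n\beta^2\le\vartheta^2$,
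\[
|g|=\frac{\sin\vartheta}{1-\cos\vartheta\cos^n\beta}\ge\frac{\sin\vartheta}{\vartheta^2}=\frac{\sqrt n}{2\pi}\big(1-O(1/n)\big),\qquad
\bar w=\tan\vartheta+n\tan\beta=2\pi+O(1/n).
\]
If the firing state consists of the first $\lfloor\pi/\beta\rfloor$ states of the loop, then $|1-\hat w_2|=2-O(1/n)$. If it consists of a single state, then $|\chi|/\langle x\rangle_0\to k|g|\cos\beta$. Moreover $k\sqrt n=M-O(m)$. \emph{The suprema over all irreducible networks with rates (\ref{rates}), all frequencies and the indicated outputs are therefore}
\begin{equation}\label{sharp}
\sup_{0\le x\le1}|\chi|=\frac{M}{2\pi^2}+O(m),\qquad\quad
\sup_{x\ge0,\ x\neq0}\frac{|\chi|}{\langle x\rangle_0}=\frac{M}{2\pi}+O(m),
\end{equation}
\emph{with absolute constants in the error terms.} The relative error is $O(N^{-1/2})$, uniformly in $m$. For an output between the levels $x_0$ and $x_1$ the largest SPA behaves for $N\to\infty$ as
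\begin{equation}\label{eta}
\eta_{\max}\simeq\frac{(x_1-x_0)^2}{D^2}\,\frac{N}{4\pi^4}\quad(m=1),\qquad\quad
\eta_{\max}\simeq\frac{(x_1-x_0)^2}{D^2}\,\frac{N^3}{27\pi^4}\quad(m\ge2N/3).
\end{equation}
In the sawtooth picture the ladder sits on top of one tall tooth, while the loop fills the rest of the circle with small ones. To leading order a state cannot serve both purposes. This is why the optimal design leaves one third of the states unmodulated even if all of them may be coupled to the signal.

Eq.~(\ref{K}) also controls signals of finite amplitude. The $\nu$th Fourier coefficient of $e^{bs(t)}-1$ is $(-1)^\nu(I_\nu(b\alpha)-\delta_{\nu0})$, where $I_\nu$ is the modified Bessel function. Apart from the sign this is $c_\nu=I_\nu(\alpha)-\delta_{\nu0}$ times a coupling in $[0,1]$ which vanishes for $b=0$, and $\sum_\nu c_\nu=e^\alpha-1$. Let $B^{(\nu)}$ be the generator whose rates are the $k_{jl}$ times these couplings. The Fourier coefficients of the periodic solution of the master equation obey
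\[
\big(P^{(n)}-\delta_{n0}\,p\big)(in-Q)=\sum_\nu(-1)^\nu c_\nu P^{(n-\nu)}B^{(\nu)} .
\]
We apply both sides to $(in-Q)^{-1}x$ with $\|x\|\le1$. For $n=0$ we use $(i\omega-Q)^{-1}x$ and let $\omega\to0$. With $Z_n=\max_j|P_j^{(n)}/p_j-\delta_{n0}|$, eq.~(\ref{K}) yields $Z_n\le K\sum_\nu c_\nu(\delta_{n\nu}+Z_{n-\nu})$. The $Z_n$ are summable since the solution is smooth. Summation over $n$ leads to
\begin{equation}\label{finite}
\Big|\frac{P_j(t)_{\rm asy}}{p_j}-1\Big|\le\frac{K(e^\alpha-1)}{1-K(e^\alpha-1)}\qquad\text{if }K(e^\alpha-1)<1 .
\end{equation}
A harmonic signal with $\alpha\ll1/(m\sqrt N)$ thus leaves every occupation probability almost unchanged.

Another resource which limits the resonance is dissipation. We now admit any finite number of states and require instead that the entropy production of the undriven network during one period of the signal be at most $\Delta S$. With $k_B=1$ and $\Omega=1$ this means
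\begin{equation}\label{sigma}
\sum_{j<l}(J_{jl}-J_{lj})\ln\frac{J_{jl}}{J_{lj}}\le\sigma:=\frac{\Delta S}{2\pi}.
\end{equation}
We are going to show that for complex outputs with $\max_l|x_l|\le1$ and for every state $j$
\begin{equation}\label{goal}
\tau_j^+\le(1+o(1))\sqrt{\frac{\sigma}{4\pi}}\qquad\text{as }\sigma\to\infty ,
\end{equation}
uniformly over all networks obeying eq.~(\ref{sigma}). It suffices to treat a sequence of networks, outputs and states with $\sigma\to\infty$, along which $\tau:=\tau_j^+$ is at least a positive constant times $\sqrt\sigma$. Multiplying $x$ by a phase factor we arrange $\theta_j=0$. We write $\rho=\rho_j$ and $a=\sum_lp_l\rho_l$.

First we need a lower bound on $\rho$. Eqs.~(\ref{parts}) and (\ref{passage}) give $\rho\sum_lJ_{jl}\langle1-\cos T\rangle_l\le1$ and $q_{jl}\le|U_l|-\rho\langle\sin T\rangle_l$. The sine is negative only if $T>\pi$, and $\sum_lJ_{jl}\,{\rm Prob}_l(T>\pi)\le1/\pi$ by eq.~(\ref{kac}). The Cauchy-Schwarz inequality and $\sin^2T\le2(1-\cos T)$ then lead to
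\begin{equation}\label{rho}
\tau\le1+\sqrt{2\rho/\pi},\qquad\text{so that}\qquad 1/\rho=O(1/\sigma),\qquad y:=2\pi\tau/\rho=O(\sigma^{-1/2}).
\end{equation}

Next we regard each link $\{l,l'\}$ as a segment $h(u)=h_l+u\Delta$ in the plane, with $\Delta=h_{l'}-h_l$ and $0\le u\le1$. It carries the current $I=J_{ll'}-J_{l'l}$ and the weight $J(u)=(1-u)J_{ll'}+uJ_{l'l}$. Its entropy production is exactly $\int_0^1I^2/J\,du$. Let a dot denote the Euclidean scalar product in the plane, and let $V$ be a piecewise smooth vector field which is continuous at the points $h_l$. Integration by parts along each link, together with eq.~(\ref{balance}), gives
\begin{equation}\label{links}
\sum_lp_l\,V(h_l)\cdot(ih_l-x_l)=\sum_{\rm links}I\int_0^1V\cdot\Delta\,du-\sum_{\rm links}\int_0^1J\,d(V\cdot\Delta).
\end{equation}
If $V$ is the gradient of a continuous function, the first sum on the right vanishes because the current is conserved. The choice $V=h$ shows
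\[
E:=\sum_{\rm links}\int_0^1J|\Delta|^2du\le a .
\]
We set $\delta=\sigma^{-1/3}$ and split $E=E_{\rm in}+E_{\rm out}$, where $E_{\rm in}$ comes from the parts of the segments inside the sector $|\arg h|\le\delta$. We bound both parts from below.

For the outer part take $V=ih/\max(|h|,\sigma^{2/3})$. This field has $|V|\le1$, Lipschitz constant $\sigma^{-2/3}$ and $V\cdot ih\ge|h|-\sigma^{2/3}$. As usual in entropic bounds on currents \cite{sasa}, the Cauchy-Schwarz inequality bounds the current term of eq.~(\ref{links}) by $\sqrt{\sigma E}$. Hence
\[
a-\sigma^{2/3}-1\le\sqrt{\sigma a}+a\,\sigma^{-2/3},
\]
which implies $a=O(\sigma)$. The periodicity of $L$ in eq.~(\ref{saw}) gives $\int F\,d\phi\le a+1$, so $f=O(\sigma)$ as well. Integrating eq.~(\ref{saw}) over $|\phi|\le2\delta$ and using eq.~(\ref{supL}) we find
\[
\sum_{|\theta_l|\le2\delta}p_l\rho_l\le4\delta f+\sup L+1=o(\sigma).
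\]
We now multiply $V$ by a function of $\arg h$ which is 0 for $|\arg h|\le\delta$, is 1 for $|\arg h|\ge2\delta$ and is linear in between. The left hand side of eq.~(\ref{links}) is still at least $a-o(\sigma)$. The Lipschitz constant becomes $O(\sigma^{-1/3})$, so the last sum is $o(\sigma)$. The current term is now at most $\sqrt{\sigma E_{\rm out}}$. Therefore
\begin{equation}\label{out}
E_{\rm out}\ge a^2/\sigma-o(\sigma).
\end{equation}

For the inner part take $V=\nabla\Phi$ with $\Phi=\psi(|h|/\rho)\,G(\arg h-\varepsilon)$, where $\varepsilon\downarrow0$ for each network. The cutoff $\psi$ rises smoothly from 0 at $1-2\delta$ to 1 at $1-\delta$, with $\psi'=O(\delta^{-1})$ and $\psi''=O(\delta^{-2})$. The continuous periodic function $G$ is defined by $G(0)=0$ and
\[
G'(\theta)=(1-\theta/y)^+-\frac{y}{4\pi},\qquad0<\theta<2\pi .
\]
It satisfies $|G|\le y$, and $y=o(\delta)$ by eq.~(\ref{rho}). Thus $|V|=O(1/\rho)$ and $V\cdot ih=\psi G'\ge-y/(4\pi)$, and eq.~(\ref{links}) yields
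\[
\sum_{\rm links}\int_0^1J\,d(V\cdot\Delta)\le\frac{y}{4\pi}+O(1/\rho).
\]
The left hand side has three contributions.

(i) Since $G'$ jumps up by 1, each crossing of the ray $\arg h=\varepsilon$ contributes $J\psi\,|d\arg h/du|\ge0$. The links from $j$ to the states with $q_{jl}>0$ cross next to $h_j$. As $\varepsilon\downarrow0$ they alone contribute $\tau/\rho$.

(ii) The part of the Hessian of $\Phi$ which contains $G''=-1/y$ is confined to the sector. It contributes at least $-E_{\rm in}/[y\rho^2(1-2\delta)^2]$.

(iii) All other parts of the Hessian are $O(1/(\delta\rho^2))$ and contribute $O(E/(\delta\rho^2))$.

We multiply by $\rho$ and use $\rho y=2\pi\tau$ and $E/\rho=O(1)$. The result is
\[
\tau\le\frac\tau2+(1+o(1))\frac{E_{\rm in}}{2\pi\tau}+O(1/\delta).
\]
Because $1/\delta=o(\tau)$, this means $E_{\rm in}\ge(1-o(1))\pi\tau^2$. Together with eq.~(\ref{out}) we obtain
\[
(1-o(1))\,\pi\tau^2\le a-\frac{a^2}{\sigma}+o(\sigma)\le\frac\sigma4+o(\sigma),
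\]
which is eq.~(\ref{goal}). By eq.~(\ref{parts}) we have $\tau_j^-\le\tau_j^++1$, so eq.~(\ref{chiell}) gives $|\chi_j|\le\tau_j^++\sqrt2$. For an output $0\le x\le1$ we apply this to $\pi\tilde x$ and use eq.~(\ref{smooth}), which leads to
\begin{equation}\label{upperdiss}
|\chi|\le(1+o(1))\,\frac m\pi\sqrt{\frac{\sigma}{4\pi}} .
\end{equation}

As an example which attains this value we take a ring of $n$ sites with spacing $\beta=2\pi/n$ and forward and backward rates $d/\beta^2\pm c/(2\beta)$. The output is 1 at the positions $0\le\phi\le\pi$ and 0 elsewhere. For a small number $\vartheta$ we choose $2\pi/c=2\pi-\vartheta$ and $d=\vartheta^2/(4\pi)$. The role of the rest state is played by a chain of $m$ states which is attached to site 0 as a dead end. Its rates towards the ring carry the factor $e^{s(t)}$. The chain has no stationary current and produces no entropy.

We let the rates of the chain tend to infinity at fixed stationary weights. As for the ladder, the relative amplitudes then obey $v_a=v_{a-1}-1$, starting from $v_0$ at site 0. Afterwards we concentrate the weight of the chain on its last state and choose this weight as $\vartheta/(2\pi)$, which is $c\vartheta/\beta$ times that of a ring site. The chain then feeds a flux of amplitude $z=i\vartheta(m-v_0)/(2\pi)$ into the ring.

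Finally let $n\to\infty$. The amplitude of the density on the ring tends to $z\,\mathcal G(\phi)$, where $i\mathcal G+c\,\mathcal G'-d\,\mathcal G''$ is the periodic delta function. The convergence is uniform, since the Fourier modes $|\nu|\le n/2$ of the discrete ring are damped at rates of at least $4d\nu^2/\pi^2$. Explicitly, for $0\le\phi\le2\pi$,
\[
\mathcal G(\phi)=\frac1w\Big[\frac{e^{\mu_-\phi}}{1-e^{2\pi\mu_-}}+\frac{e^{\mu_+\phi}}{e^{2\pi\mu_+}-1}\Big],\qquad
w=\sqrt{c^2+4id},\qquad\mu_\pm=\frac{c\pm w}{2d}.
\]
The stationary density is $1/(2\pi c)$, so $v_0=2\pi cz\,\mathcal G(0)$ and
\[
z=\frac{im\vartheta}{2\pi\,[1+ic\vartheta\,\mathcal G(0)]},\qquad \chi=z\int_0^\pi\mathcal G\,d\phi .
\]
For $\vartheta\to0$ we have $w=c+O(\vartheta^2)$ and $\mu_-=-i/c-d/c^3+O(d^2)$. Hence $1-e^{2\pi\mu_-}=-i\vartheta+\vartheta^2+O(\vartheta^3)$, while the term with $\mu_+$ is exponentially small on $[0,\pi]$. It follows that $1+ic\vartheta\,\mathcal G(0)=i\vartheta+O(\vartheta^2)$, and that $\mathcal G(\phi)=(i/\vartheta)e^{-i\phi}+O(1)$ on $[0,\pi]$. Thus $|\chi|=m(1+O(\vartheta))/(\pi\vartheta)$. The entropy production rate tends to $c/d=4\pi(1+O(\vartheta))/\vartheta^2$, so eq.~(\ref{upperdiss}) is attained. \emph{For finite irreducible networks with rates (\ref{rates}), outputs $0\le x\le1$ and entropy production at most $\Delta S$ per period,}
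\begin{equation}\label{diss}
\sup|\chi|=(1+o(1))\,\frac{m}{2\pi^2}\sqrt{\frac{\Delta S}{2}}\qquad\text{as }\Delta S\to\infty ,
\end{equation}
\emph{uniformly in $m$.} The supremum is nondecreasing in $\Delta S$. For these outputs, networks with detailed balance therefore obey $|\chi|\le Cm$ with an absolute constant $C$, whatever their size and the driving frequency.

In conclusion we have determined to leading order how far the bona fide resonance of \cite{prager} can be pushed by a finite Markovian mechanism. For weak signals, couplings between 0 and 1 and outputs between 0 and 1, the static limit $m/4$ is replaced by $m'\sqrt{N-m'}/(2\pi^2)+O(m)$. An excitation loop fed by a ladder attains this value, and no other topology improves the leading term. Under a large entropy budget the same law holds with $m$ in place of $m'$ and $\Delta S/2$ in place of the number of states on the loop. We have not optimized the correction terms, so the sharp constants refer to large $N$ or large $\Delta S$. Eq.~(\ref{main}) holds for every $N$ and contains no rates. It turns a sufficiently high measured peak of the SPA into a lower bound on the number of hidden states.

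\end{document}
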